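\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\DeclareMathOperator{\diam}{diam}
\def\trieq{\triangleq}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Asymptotically Optimal Time Coordination of UAVs from Relative Measurements over Digraphs Connected in an Integral Sense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast and how accurately a large fleet of $n$ UAVs can be time-coordinated when the communication digraph contains a $\delta$-spanning tree in every window of length $T$. We consider deterministic laws that measure only differences of coordination states. For fixed $\delta<T$ and damping gain $b$, the best worst-case convergence rate is $\ln 2/(n(T-\delta))$, and the best gain from disturbances to disagreement is $4n(T-\delta)/b$, both up to a factor $1+O(1/n)$. One family of dynamic laws approaches both values at once. It transmits only the coordination states, but needs a common time base and knowledge of $n$, $T$, and $\delta$. The rate previously guaranteed under this connectivity condition is at most of order $n^{-n}$. A suitably tuned time-invariant law that transmits two numbers and uses no clock comes within constant factors of both limits.
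\end{abstract}

\section{INTRODUCTION}
Many missions of UAV fleets are time-critical. Formation flight, sequential landing, and the simultaneous approach of several targets all require the vehicles to keep a common schedule in spite of disturbances.

The coordinated path-following framework divides such a mission into three parts. A planner assigns a trajectory to each UAV. A path-following controller makes the UAV track a point that moves along this trajectory. Finally, a time-coordination controller adjusts the progress $\gamma_i$ of that point with information received from other UAVs. The last part is judged by two numbers: the rate at which disagreement among the $\gamma_i$ decays, and the disagreement that persistent disturbances leave behind.

Time coordination was studied for connected bidirectional networks in \cite{Ghabcheloo}, and for bidirectional networks connected in an integral sense in \cite{Xargay,Cichella}. Kang, Kaminer, Cichella, and Hovakimyan \cite{Kang} removed bidirectionality. Assuming a $\delta$-spanning tree in every window of length $T$, they proved that a linear law with suitable gains is exponentially input-to-state stable. Event-triggered versions appear in \cite{KangET1,KangET2}, and related results for first-order agents in \cite{Moreau,Shi}. For every choice of gains, however, the rate guaranteed by \cite[Theorem~1]{Kang} is at most
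\begin{equation}\label{oldrate}
\frac{1}{6n^2T}\left(\frac{\delta}{e(n-1)T}\right)^{n};
\end{equation}
see Section~\ref{V}. Linear averaging on digraphs is indeed known to be exponentially slow in the worst case \cite{OT}. It is therefore natural to ask how much of this slowness the network forces on every controller.

The closest answer comes from distributed computing. For undisturbed agents that work in synchronous steps and exchange two numbers per step, the amortized midpoint algorithm of Charron-Bost, F\"ugger, and Nowak \cite{CFN} halves the disagreement every $n-1$ steps on rooted digraphs. F\"ugger, Nowak, and Schwarz \cite{FNS} showed that no algorithm has a worst-case contraction factor below $2^{-1/(n-2)}$ per step. These results do not treat persistent disturbances, second-order dynamics, links that are available on arbitrary measurable sets of times, or agents that transmit only their state. Order-optimal accuracy under drift is known in clock synchronization \cite{KLLO}, but in terms of a dynamic network diameter. That quantity can be infinite here, since a root need not hear from anyone.

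The contributions of this paper are as follows. We keep the local dynamics of \cite{Kang}, replace its linear coupling term, and consider deterministic laws based on relative measurements.
\begin{enumerate}
\item Under the communication assumptions of \cite{Kang}, for any $h\in(T-\delta,T]$ and $\varepsilon>0$, we obtain the rate $\ln2/((n-1)h)$ together with the disturbance gain $(4+\varepsilon)(n-1)h/b$ (Theorem~\ref{main}). The damping gain $b$ must be at least twice this rate. The law uses a common time base and the values of $n$, $T$, and $\delta$.
\item For fixed $b$ and $\delta<T$, neither of the constants $\ln 2$ and $4$ can be improved as $n\to\infty$, even with unlimited memory and messages (Theorem~\ref{converse} and Corollary~\ref{sharp}).
\item If two numbers may be transmitted instead of one, a time-invariant Lipschitz law is input-to-state stable for all positive gains. When tuned, it is within constant factors of both limits (Theorem~\ref{leaky}).
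\end{enumerate}
The midpoint iteration is that of \cite{CFN}, and the network in the converse adapts the construction of \cite{FNS}. The constant $\ln2$ originates in those papers. Signalling by motion was proposed for mobile robots in \cite{DDPS}, and extrema with forgetting are used in dynamic max-consensus \cite{DFG}. To our knowledge, the sharp disturbance gain, the optimal rate under the assumptions of \cite{Kang}, and the clock-free law with convergence time linear in $n$ are new.

Section~\ref{II} collects the graph theory we need, and Section~\ref{III} states the problem. Section~\ref{IV} contains the control laws and the proofs. Section~\ref{V} compares the bounds numerically, and Section~\ref{VI} concludes.

\section{PRELIMINARIES}\label{II}
\subsection{Graph Theory}
Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. An edge $(i,j)$ means that node $i$ receives from node $j$. A digraph contains a spanning tree if information from some node, called a root, can reach all nodes along its edges. A time-varying digraph is given by measurable functions $\mathcal A_{ij}(t)\in\{0,1\}$. The edge $(i,j)$ is \emph{on} when $\mathcal A_{ij}(t)=1$, and $\mathcal N_i(t)\trieq\{j:\mathcal A_{ij}(t)=1\}$. A $\delta$-edge of a time interval is an edge that is on for a total time of at least $\delta$ in that interval. A $\delta$-spanning tree is a spanning tree made of $\delta$-edges.

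The following lemma is a form of the fact that a product of $n-1$ rooted digraphs is nonsplit; see \cite[Proposition~4]{CFN}.

\begin{lemma}\label{flood}
Let each of the digraphs $\mathcal D_1,\dots,\mathcal D_{n-1}$ contain a spanning tree. For each sign, let $H_0^\pm\subseteq\dots\subseteq H_{n-1}^\pm\subseteq\mathcal V$, and suppose that $i\in H_q^\pm$ whenever $(i,j)$ is an edge of $\mathcal D_q$ and $j\in H_{q-1}^\pm$. If $H_0^+\cup H_0^-=\mathcal V$, then $H_{n-1}^+=\mathcal V$ or $H_{n-1}^-=\mathcal V$.
\end{lemma}
\begin{proof}
Suppose that all the sets are proper. A root of $\mathcal D_q$ lies in $H_{q-1}^+$ or in $H_{q-1}^-$, so some node outside that set receives from it. Hence $|H_q^+|+|H_q^-|$ increases at every step and ends at $2n-1$ or more. This is impossible for two proper subsets.
\end{proof}

\subsection{Notation}
We write $\diam x\trieq\max_ix_i-\min_ix_i$ and $[r]_+\trieq\max\{r,0\}$. A maximum over an empty neighborhood is zero. The matrix $Q\in\mathbb R^{(n-1)\times n}$ satisfies $Q1_n=0$ and $QQ^\top=\mathbb I_{n-1}$. By \cite[Lemma~2]{Kang},
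\begin{equation}\label{norms}
\|Qx\|/\sqrt n\le\diam x\le\sqrt2\,\|Qx\|.
\end{equation}

\section{TIME-COORDINATED PATH-FOLLOWING FRAMEWORK}\label{III}
\subsection{Path Following of a Single UAV}
UAV $i$ has position $p_i(t)$ and tracks the point $p_{d,i}(\gamma_i(t))$ of its planned trajectory, where $\gamma_i$ is its coordination state. As in \cite{Cichella,Kang}, the path-following error $e_{PF,i}\trieq p_i-p_{d,i}(\gamma_i)$ acts on $\gamma_i$ through
\[
w_i\trieq\frac{\dot p_{d,i}(\gamma_i)^\top e_{PF,i}}{\|\dot p_{d,i}(\gamma_i)\|+\epsilon_0},\qquad \epsilon_0>0 .
\]
This term lets the tracked point wait for a UAV that has fallen behind. We treat $w$ as an arbitrary bounded measurable input and set $W\trieq\sup_{t\ge0}\max_i|w_i(t)|$. For every $\epsilon_0>0$ we have $W\le\sup_{t\ge0}\|e_{PF}(t)\|$.

\subsection{Time Coordination of Multiple UAVs}
The objectives are $\gamma_i=\gamma_j$ and $\dot\gamma_i=\dot\gamma_d$ for all $i,j$, where the desired pace $\dot\gamma_d$ is Lipschitz. They are measured by
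\[
\xi_{TC}\trieq[\xi_1^\top\ \xi_2^\top]^\top,\qquad \xi_1\trieq Q\gamma,\qquad \xi_2\trieq\dot\gamma-\dot\gamma_d1_n .
\]
With a damping gain $b>0$, the coordination states obey
\begin{equation}\label{plant}
\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)+u_i+w_i .
\end{equation}
The law of \cite{Kang} is $u_i=-a\sum_{j\in\mathcal N_i(t)}(\gamma_i-\gamma_j)$. As in the analysis there, we study \eqref{plant} for all $t\ge0$ without constraints on $\gamma_i$ or its derivatives. We also adopt its assumptions on the network.

\begin{assumption}\label{A1}
Links are directed and free of delay.
\end{assumption}
\begin{assumption}\label{A2}
At time $t$, UAV $i$ receives the values $\gamma_j(t)$, $j\in\mathcal N_i(t)$, and nothing else.
\end{assumption}
\begin{assumption}\label{A3}
There are constants $0<\delta\le T$ such that every interval $[t,t+T]$, $t\ge0$, has a $\delta$-spanning tree.
\end{assumption}

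\begin{remark}\label{hop}
Let $h\in(T-\delta,T]$ and $\zeta\trieq h-(T-\delta)>0$. A $\delta$-edge of $[t,t+T]$ is off for at most $T-\delta$ time units in that interval. Hence every interval $[t,t+h]$ has a $\zeta$-spanning tree. Throughout, $P\trieq(n-1)h$.
\end{remark}

To speak of optimality we need a class of laws.

\begin{definition}
A \emph{relative law} determines $u_i(t)$, and any additional message sent by UAV $i$, deterministically and causally from $t$ and from the record of UAV $i$. This record consists of the sets $\mathcal N_i(s)$, $s\le t$, and, for each $j\in\mathcal N_i(s)$, the difference $\gamma_j(s)-\gamma_i(s)$ and the message of $j$. The closed loop must have a unique solution. The same must hold for any subfleet, given its past, during an interval in which no edge enters it.
\end{definition}

\begin{remark}
A relative law without additional messages, such as that of \cite{Kang}, complies with Assumptions~\ref{A1} and \ref{A2}. The definition excludes couplings that cancel $w_i$ or tie $\gamma_i$ to absolute time. Such couplings would prevent the schedule from slipping in response to path-following errors, which is the purpose of $w_i$.
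\end{remark}

Let $X_0\trieq\diam\gamma(0)+\|\xi_2(0)\|_\infty/b$.

\medskip
\noindent\textit{Optimal TCPF Problem (Optimal Time-Coordinated Path-Following Problem):} Given $n$, $T$, $\delta$, and $b$, consider the pairs $(\lambda,G)$, $\lambda>0$, for which some relative law and some constant $\kappa$ ensure
\begin{equation}\label{spec}
\diam\gamma(t)\le\kappa X_0e^{-\lambda t}+GW,\qquad t\ge0,
\end{equation}
for all initial states, all bounded $w$, and all networks satisfying Assumption~\ref{A3}. Find the supremum $\lambda_n^*$ of the rates $\lambda$ and the infimum $G_n^*$ of the gains $G$, and design laws that approach them while also regulating $\xi_2$.

\section{DISTRIBUTED TIME-COORDINATION CONTROLLERS: MAIN RESULTS}\label{IV}
We split the solution of \eqref{plant} as $\gamma_i=\gamma_c+z_i+y_i$, where
\begin{align*}
\ddot\gamma_c&=-b(\dot\gamma_c-\dot\gamma_d), & \gamma_c(0)&=0, & \dot\gamma_c(0)&=\dot\gamma_d(0),\\
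\ddot z_i&=-b\dot z_i+w_i, & z_i(0)&=\gamma_i(0), & \dot z_i(0)&=\xi_{2,i}(0),\\
\ddot y_i&=-b\dot y_i+u_i, & y_i(0)&=0, & \dot y_i(0)&=0 .
\end{align*}
UAV $i$ knows $y_i$ and can prescribe it through $u_i=\ddot y_i+b\dot y_i$. It does not know the drift $z_i$. With the nonincreasing function $V(t)\trieq\|\xi_2(0)\|_\infty e^{-bt}+W/b$, variation of constants gives
\begin{equation}\label{drift}
|\dot z_i|\le V,\qquad |\ddot z_i|\le2bV,\qquad |\xi_{2,i}|\le|\dot y_i|+V+\tfrac1b\sup_{t\ge0}|\ddot\gamma_d| .
\end{equation}

\subsection{A Law That Transmits Only the Coordination State}\label{IVA}
The law has three parts. Small motions of $\gamma_j$ carry numbers to the neighbors. These numbers are used in midpoint rounds. Staggered copies of the rounds keep the result fresh, which limits the effect of the drift.

The parameters are positive integers $R$ and $K$, a multiple $N$ of $K$, and numbers $\beta,\eta\in(0,1]$. Put
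\[
\sigma\trieq h/N,\qquad d\trieq2(RK+1),\qquad\theta\trieq\zeta/h .
\]
Slot $k$ is the interval $[k\sigma,(k+1)\sigma)$. If UAV $i$ holds a number $x$ at time $t$, we call $x+z_i(t)$ its \emph{position}. Positions are used only in the analysis.

\paragraph{Motion.} At the start of slot $k$, UAV $i$ holds registers $\rho_{i,1},\dots,\rho_{i,d}$, its previous target $Y_i^k$, and a new target $Y_i^{k+1}$, with $Y_i^0=0$. For $s\in[0,1]$ it prescribes
\begin{equation}\label{motion}
y_i((k+s)\sigma)=Y_i^k+(Y_i^{k+1}-Y_i^k)(3s^2-2s^3)+\eta\sum_{l=1}^d(\rho_{i,l}-Y_i^k)\,s^{l+1}(1-s)^2 .
\end{equation}
This function is continuously differentiable across slots, so $u_i$ is piecewise polynomial. We say that $i$ \emph{hears} $j$ in a slot if the edge $(i,j)$ is on for at least $\theta\sigma$ time units of that slot.

\begin{lemma}\label{decode}
There is a constant $C_0$, depending only on $d$ and $\theta$, with the following property. If $i$ hears $j$ in slot $k$, then at the end of the slot it can compute from its record numbers $\hat\rho_{1},\dots,\hat\rho_d$ such that
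\[
|\hat\rho_l+z_i(k\sigma)-\rho_{j,l}-z_j(k\sigma)|\le C_0b\sigma^2V(k\sigma)/\eta .
\]
\end{lemma}
\begin{proof}
The polynomials $1$, $s$, $3s^2-2s^3$, and $s^{l+1}(1-s)^2$, $1\le l\le d$, have distinct degrees. Let $\Pi$ be their span, and let $|f|$ be the Euclidean norm of the coefficients of $f\in\Pi$ in this basis. Consider the map $f\mapsto\inf_S\|f\|_{L^2(S)}$, where $S$ ranges over subsets of $[0,1]$ of measure at least $\theta$. It is homogeneous and Lipschitz. It is positive for $f\ne0$, because the set $\{s\in[0,1]:|f(s)|<c\}$ has measure below $\theta/2$ for small $c>0$. By compactness there is $c_0=c_0(d,\theta)>0$ with $\|f\|_{L^2(S)}\ge c_0|f|$ for all such $f$ and $S$.

In the variable $s$, UAV $i$ knows $\gamma_j-\gamma_i+y_i=y_j+z_j-z_i$ on one such set $S$. By \eqref{drift}, $z_j-z_i$ differs on the slot from its tangent line at $k\sigma$ by at most $2b\sigma^2V(k\sigma)$. So the known function is within this distance of some $f\in\Pi$. The coefficient of $1$ in $f$ is $Y_j^k+z_j(k\sigma)-z_i(k\sigma)$, and that of $s^{l+1}(1-s)^2$ is $\eta(\rho_{j,l}-Y_j^k)$.

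Let $\hat f\in\Pi$ be the least-squares fit on $S$. Then $\hat f-f$ is the orthogonal projection of the error, so $c_0|\hat f-f|\le2b\sigma^2V(k\sigma)$. Define $\hat\rho_l$ as the coefficient of $1$ in $\hat f$ plus $1/\eta$ times that of $s^{l+1}(1-s)^2$. The claim holds with $C_0=4/c_0$.
\end{proof}

We take $N$ so large that
\begin{equation}\label{slot}
b\sigma\le1,\qquad C_0b\sigma\le\beta\eta .
\end{equation}
Then \eqref{drift} and Lemma~\ref{decode} give the following property.
\begin{itemize}
\item[(D)] If a number is kept through slot $k$, or is decoded by a neighbor at the end of slot $k$, then its position at $(k+1)\sigma$ differs from its original position at $k\sigma$ by at most $e_k\trieq(1+\beta)\sigma V(k\sigma)$.
\end{itemize}
For a slot boundary $t$, let $E(t)$ be the sum of $e_k$ over the slots in $[t,t+P)$.

\paragraph{Rounds.} A round starts at a slot boundary $t$ with inputs $x_i$ and lasts $P$ time units. It occupies two registers $m_i$ and $M_i$, both initialized to $x_i$. At the end of each slot, UAV $i$ replaces $M_i$ by the maximum of $M_i$ and the decoded values of $M_j$ of the UAVs it has heard. It updates $m_i$ in the same way with the minimum. The output at time $t+P$ is $x_i'\trieq(m_i+M_i)/2$.

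\begin{lemma}\label{round}
Under Assumption~\ref{A3} and \eqref{slot},
\[
\diam\bigl(x'+z(t+P)\bigr)\le\tfrac12\diam\bigl(x+z(t)\bigr)+2E(t).
\]
\end{lemma}
\begin{proof}
Let bars denote positions, let $D=\diam(x+z(t))$, and let $E=E(t)$. By (D), at the end of the round $\bar M_i-\bar m_j\le D+2E$ for all $i,j$.

Fix $c\in\mathbb R$, and let $E_q$ be the sum of $e_k$ over the slots in $[t,t+qh)$. At time $t+qh$ define
\[
H_q^+=\{i:\bar M_i\ge c-E_q\},\qquad H_q^-=\{i:\bar m_i\le c+E_q\}.
\]
Let $\mathcal D_q$ consist of the $\zeta$-edges of $[t+(q-1)h,t+qh]$. It contains a spanning tree by Remark~\ref{hop}. Each of its edges is on for at least $\zeta/N=\theta\sigma$ in one of the $N$ slots of that interval. By (D), the hypotheses of Lemma~\ref{flood} hold. Thus, at the end of the round, either $\min_j\bar M_j\ge c-E$ or $\max_i\bar m_i\le c+E$. Letting $c$ decrease to $\min_j\bar M_j+E$ gives $\bar m_i-\bar M_j\le2E$ for all $i,j$. Therefore
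\[
\bar x_i'-\bar x_j'=\tfrac12(\bar M_i-\bar m_j)+\tfrac12(\bar m_i-\bar M_j)\le\tfrac12D+2E. \qedhere
\]
\end{proof}

\paragraph{Schedule.} The nonnegative multiples of $P/K$ are called grid times. They are slot boundaries because $K$ divides $N$. At grid times, UAV $i$ has values $O_i^0(t),\dots,O_i^R(t)$, all equal to zero for $t<P$. They are produced as follows.
\begin{itemize}
\item Level $0$: at each time $kP$, a round starts with inputs $O^0(kP)$. Its output is $O^0(t)$ for $(k+1)P\le t<(k+2)P$.
\item Level $r\in\{1,\dots,R\}$: at each grid time $t$, a round starts with inputs $O^{r-1}(t)$. Its output is $O^r(t+P)$.
\end{itemize}
A round is assigned a pair of registers according to its level and its starting time modulo $P$, so $d$ registers suffice. Registers not yet in use hold zero. The target $Y_i^{k+1}$ is $O_i^R$ at the latest grid time not exceeding $k\sigma$. In each slot $u_i$ depends only on the record of earlier slots, so this is a relative law without additional messages.

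We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1}, \ref{A2}, and \ref{A3} hold. Let $\varepsilon>0$, $h\in(T-\delta,T]$, and
\[
\lambda\trieq\frac{\ln2}{(n-1)h},\qquad b\ge2\lambda .
\]
There are parameters $R,K,N,\beta,\eta$ and a constant $C$, depending only on $\varepsilon,b,h,T,\delta$ and not on $n$, such that the above law ensures, for all $t\ge0$,
\begin{align}
\diam\gamma(t)&\le CX_0e^{-\lambda t}+(4+\varepsilon)\frac{(n-1)h}{b}\,W,\label{main1}\\
\|\xi_2(t)\|_\infty&\le C\Bigl(X_0e^{-\lambda t}+\frac{(n-1)h}{b}\,W\Bigr)+\frac1b\sup_{s\ge0}|\ddot\gamma_d(s)| .\label{main2}
\end{align}
In particular, with another constant $C'$ independent of $n$,
\begin{equation}\label{main3}
\|\xi_{TC}(t)\|\le C'\sqrt n\,\|\xi_{TC}(0)\|e^{-\lambda t}+C'n^{3/2}\sup_{s\ge0}\|e_{PF}(s)\|+\frac{\sqrt n}{b}\sup_{s\ge0}|\ddot\gamma_d(s)| .
\end{equation}
\end{theorem}

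\begin{proof}
Choose $R$, $K$, and $\beta$ so that
\begin{equation}\label{choice}
(4+2^{1-R})(1+\beta)+4/K+2\beta\le4+\varepsilon .
\end{equation}
The number $\eta$ is chosen in Step~4, and then $N$ by \eqref{slot}. The constants in Steps~1--3 do not depend on these last two choices. Write
\[
A\trieq PW/b,\qquad A'\trieq(1+\beta)A,\qquad B(t)\trieq X_0e^{-\lambda t},
\]
so that $B(t-P)=2B(t)$. Since $1-e^{-b\sigma}\ge b\sigma/2$,
\begin{equation}\label{Ebound}
E(t)\le A'+4X_0e^{-bt}\le A'+4B(t).
\end{equation}
Moreover, if each UAV keeps a number from time $t'$ to time $t$, the diameter of their positions grows by at most
\begin{equation}\label{hold}
2\int_{t'}^tV\le\frac{2(t-t')}{P}A+2B(t').
\end{equation}
For grid times put $D^r(t)\trieq\diam(O^r(t)+z(t))$.

\emph{Step 1: level $0$.} We have $D^0(0)\le X_0$ and $e^{-bP}\le1/4$. Lemma~\ref{round} and \eqref{Ebound} give
\[
D^0((k+1)P)\le\tfrac12D^0(kP)+2A'+8X_04^{-k}.
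\]
Summing this recursion yields
\begin{equation}\label{level0}
D^0(kP)\le4A'+33B(kP).
\end{equation}
By \eqref{hold}, $D^0(t)\le6A'+70B(t)$ at all grid times.

\emph{Step 2: higher levels.} We claim that at all grid times
\begin{equation}\label{levels}
D^r(t)\le(4+2^{1-r})A'+(70+16r)B(t).
\end{equation}
Step~1 is the case $r=0$. Let $r\ge1$. For $t<P$, \eqref{hold} gives $D^r(t)=\diam z(t)\le2A+6B(t)$. For $t\ge P$, Lemma~\ref{round} gives
\[
D^r(t)\le\tfrac12D^{r-1}(t-P)+2A'+16B(t),
\]
and \eqref{levels} follows by induction on $r$.

\emph{Step 3: the coefficients in \eqref{motion}.} Let $t$ lie in slot $k$. Let $t_*$ be the largest multiple of $P$ not exceeding $\max\{0,t-(R+2)P\}$, so that $t-t_*\le(R+3)P$. Each of the vectors $Y^k$ and $Y^{k+1}$ equals $O^R(t')$ for a grid time $t'$ with
\begin{equation}\label{age}
0\le t-t'\le P/K+\sigma\le2P/K .
\end{equation}
Trace these targets, and the registers at time $k\sigma$, back through at most $R$ levels. All of them are obtained from the numbers $O_j^0(t_*)$, $j\in\mathcal V$, by keeping, decoding, and taking maxima, minima, and midpoints. If the trace reaches one of the initial zeros, then $t_*=0$ and that zero is $O_j^0(0)$.

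By (D), their positions at time $k\sigma$ lie within $(R+3)E(t_*)$ of the interval spanned by the entries of $O^0(t_*)+z(t_*)$. Two numbers held by one UAV differ by exactly as much as their positions do. Hence \eqref{Ebound} and \eqref{level0} give a constant $C_R\ge1$, depending only on $R$, with
\begin{equation}\label{coeff}
|Y_i^{k+1}-Y_i^k|\le C_R(A+B(t)),\qquad|\rho_{i,l}-Y_i^k|\le C_R(A+B(t)).
\end{equation}

\emph{Step 4: conclusion.} Take $\eta=\beta/(dC_R)$. The last term of \eqref{motion} is then at most $\beta(A+B(t))$ in absolute value. The other terms form a convex combination of $Y_i^k$ and $Y_i^{k+1}$ with weights that do not depend on $i$. Since $\diam$ is a seminorm and $\diam\gamma=\diam(y+z)$, the bounds \eqref{hold}, \eqref{levels}, and \eqref{age} imply
\[
\diam\gamma(t)\le(4+2^{1-R})A'+\frac4KA+2\beta A+CB(t).
\]
By \eqref{choice}, this proves \eqref{main1}.

None of the parameters depends on $n$, and neither does $\sigma$. Differentiating \eqref{motion} and using \eqref{coeff} therefore gives $|\dot y_i(t)|\le C(A+B(t))$, after enlarging $C$. Also $V(t)\le bB(t)+A/h$. Now \eqref{drift} gives \eqref{main2}. Finally, \eqref{norms} gives $\|\xi_{TC}\|\le\sqrt n\,(\diam\gamma+\|\xi_2\|_\infty)$ and $X_0\le(\sqrt2+1/b)\|\xi_{TC}(0)\|$, which proves \eqref{main3}.
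\end{proof}

\begin{remark}
Estimate \eqref{main3} has the form of \cite[Theorem~1]{Kang}, with $\ln2/((n-1)h)$ in place of a rate bounded by \eqref{oldrate}. By \eqref{main1}, changes of the desired pace do not affect the disagreement. Level $0$ alone would give the constant $6$ in \eqref{main1}. The higher levels remove the drift that accumulates between its updates.
\end{remark}

\begin{remark}
The purpose of this law is to show what is attainable. The constant $C$ can be very large when $\varepsilon$ or $\zeta$ is small, and the decoding uses exact values of $\gamma_j$. Like \cite[Theorem~1]{Kang}, the theorem does not by itself keep $\dot\gamma_i$ within a prescribed range. A simpler law is given in Section~\ref{IVC}.
\end{remark}

\subsection{A Limit for All Relative Laws}
The next result allows arbitrary additional messages. As in \cite{FNS}, three UAVs take turns as the root, and a long chain delays the news of whose turn it is. We add disturbances that cannot be detected in time, in the spirit of the shifting arguments of clock synchronization \cite{LL}.

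\begin{theorem}\label{converse}
Let $\delta<T$, and put
\[
\tau\trieq T-\delta,\qquad\nu\trieq\max\{0,2\delta-T\},\qquad P_*\trieq(n-3)\tau-\nu .
\]
Suppose that $P_*\ge T$. Fix a relative law, numbers $D_0,W\ge0$, and an integer $k\ge1$. There are a piecewise constant network satisfying Assumption~\ref{A3}, inputs with $|w_i|\le W$, and an initial state with $\diam\gamma(0)=D_0$ and $\xi_2(0)=0$, such that
\begin{equation}\label{lower}
\diam\gamma(kP_*)\ge2^{-k}D_0+\frac Wb\Bigl(4(1-2^{-k})(P_*-\nu)-\frac2b\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the networks.} Name the UAVs $1,2,3,c_1,\dots,c_m$, where $m=n-3$. Link $1$ consists of the three edges $(c_1,i)$, $i\in\{1,2,3\}$. For $2\le r\le m$, link $r$ is the edge $(c_r,c_{r-1})$. Link $r$ is off during
\[
[qP_*+(r-1)\tau,\ qP_*+r\tau),\qquad q=0,1,\dots,
\]
and on otherwise. The only other edges are the return edges $(i,c_m)$, $i\in\{1,2,3\}$. They are governed by a sequence $\omega_0,\omega_1,\dots$ in $\{1,2,3\}$. In block $q$, the interval $[qP_*,(q+1)P_*)$, the return edge of $\omega_q$ is off and the other two are on. As an exception, if $q\ge1$ and $\omega_q\ne\omega_{q-1}$, all three are on during the first $\nu$ time units of the block. Note that $\nu<T\le P_*$.

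Consider a window of length $T$. Since $P_*\ge T$, every link is off for at most $\tau$ in it, and so consists of $\delta$-edges. If two return edges were each off for more than $\tau$, the window would also contain a gap of length $\nu$ between their off periods. This would give $T>2\tau+\nu\ge T$. So at least two return edges are $\delta$-edges, and the remaining one of the UAVs $1,2,3$ is the root of a $\delta$-spanning tree. Thus Assumption~\ref{A3} holds for every sequence $\omega$.

\emph{Step 2: the inputs.} Block $q$ also carries a sign $s_q\in\{-1,1\}$. During $J_q\trieq[qP_*+\nu,(q+1)P_*)$, UAV $\omega_q$ has input $s_qW$ and all the others have input $-s_qW$. During the rest of the block, $w=0$. For $q<k$, an input $W$ on $J_q$ contributes
\[
\Delta_q\trieq\frac Wb\int_{J_q}\bigl(1-e^{-b(kP_*-t)}\bigr)dt
\]
to $z_i(kP_*)$.

A history $\pi$ of length $q\le k$ lists the pairs $(\omega,s)$ of the first $q$ blocks. For $\ell\in\{1,2,3\}$, let $F_\ell(\pi)$ be the value of $\gamma_\ell(kP_*)$ when $\pi$ is continued with $\omega\equiv\ell$ and $w\equiv0$. For $q<k$, let $\pi(i,s)$ be the extension of $\pi$ by the pair $(i,s)$. We claim that
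\begin{align}
F_i(\pi(i,s))&=F_i(\pi)+s\Delta_q,\label{root}\\
F_\ell(\pi(i,s))&=Z_\ell(\pi)-s\Delta_q\qquad(i\ne\ell),\label{nonroot}
\end{align}
where $Z_\ell(\pi)$ does not depend on $(i,s)$.

The two runs in \eqref{root} have the same network and coincide until $qP_*+\nu$. After that time UAV $i$ has no neighbors. So $u_i$ is the same in both runs, and \eqref{root} follows.

For \eqref{nonroot}, add the input $sW$ on $J_q$ to every UAV. This changes no difference $\gamma_j-\gamma_{j'}$, hence no record and no control, and it shifts $\gamma_\ell(kP_*)$ by $s\Delta_q$. It remains to show that $\gamma_\ell(kP_*)$ in the modified run does not depend on $(i,s)$, as long as $i\ne\ell$.

Let $S_r=\{c_r,\dots,c_m,\ell\}$. In the modified run, the inputs of $S_1$ vanish after $qP_*$. The return edge of $\ell$ is on from $qP_*$ until $(q+1)P_*+\nu=qP_*+m\tau$ and off afterwards, whatever $(i,s)$ is. No edge enters $S_r$ during $[qP_*+(r-1)\tau,qP_*+r\tau)$. The runs coincide until $qP_*$, and $S_1\supset\dots\supset S_m$. By induction on $r$, the trajectories and records of $S_r$ before $qP_*+r\tau$ do not depend on $(i,s)$. For $r=m$ this covers all the times at which $\ell$ has a neighbor. This proves \eqref{nonroot}.

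\emph{Step 3: the choice of a history.} Let $\gamma_1(0)=\pm D_0$, let all other $\gamma_i(0)$ be zero, and let $\xi_2(0)=0$. In the run that defines $F_\ell(\emptyset)$, UAV $\ell$ never has a neighbor, so its control does not depend on the sign. For one of the two signs, therefore, $|F_1(\emptyset)-F_2(\emptyset)|\ge D_0$. Fix that sign.

Given $\pi$ of length $q<k$, label $\{1,2,3\}=\{i,j,\ell\}$ so that $F_i(\pi)-F_j(\pi)=\diam F(\pi)$. By \eqref{root} and \eqref{nonroot},
\[
(F_i-F_\ell)(\pi(i,1))+(F_\ell-F_j)(\pi(j,-1))=\diam F(\pi)+4\Delta_q .
\]
So one of these two extensions $\pi'$ satisfies $\diam F(\pi')\ge\frac12\diam F(\pi)+2\Delta_q$. For a history of length $k$, the numbers $F_\ell$ are the values $\gamma_\ell(kP_*)$ of a single run. Hence some run satisfies
\[
\diam\gamma(kP_*)\ge2^{-k}D_0+\sum_{q=0}^{k-1}2^{\,q+2-k}\Delta_q .
\]
The weights $2^{q+2-k}$ are at most $2$ and sum to $4(1-2^{-k})$. Each $J_q$ has length $P_*-\nu$, and the integrals of $e^{-b(kP_*-t)}$ over the $J_q$ sum to at most $1/b$. This gives \eqref{lower}.
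\end{proof}

\begin{corollary}\label{sharp}
Fix $b>0$ and $0<\delta<T$. As $n\to\infty$,
\[
\lambda_n^*=\bigl(1+O(1/n)\bigr)\frac{\ln2}{n(T-\delta)},\qquad
G_n^*=\bigl(1+O(1/n)\bigr)\frac{4n(T-\delta)}{b}.
\]
The same formulas hold if additional messages are forbidden.
\end{corollary}
\begin{proof}
For large $n$ we have $P_*\ge T$ and $b\ge2\ln2/((n-1)\tau)$. Compare \eqref{spec} with \eqref{lower} as $k\to\infty$, once with $W=0$ and once with $D_0=0$. Then let $h\downarrow\tau$ and $\varepsilon\downarrow0$ in Theorem~\ref{main}. We obtain
\[
\frac{\ln2}{(n-1)\tau}\le\lambda_n^*\le\frac{\ln2}{(n-3)\tau-\nu},\qquad
\frac{4(n-3)\tau-8\nu}{b}-\frac2{b^2}\le G_n^*\le\frac{4(n-1)\tau}{b}. \qedhere
\]
\end{proof}

\begin{remark}
To leading order, the quality of service of the network enters only through $T-\delta$, the time for which a tree edge may be off in one window. The ratio $\delta/T$, whose $n$th power appears in \eqref{oldrate}, plays no separate role.
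\end{remark}

\subsection{A Time-Invariant Law}\label{IVC}
We now dispense with the common time base. In exchange, we relax Assumption~\ref{A2}. UAV $j$ keeps two offsets $o_j^\pm$ and transmits the two numbers $\gamma_j+o_j^\pm$. They are the ends of an interval that expands toward the intervals of the neighbors with gain $g$ and shrinks with gain $\mu$. The coordination state tracks the midpoint of this interval:
\begin{equation}\label{law2}
\begin{aligned}
u_i&=\tfrac18b^2(o_i^++o_i^-),\qquad\dot v_i=-bv_i+u_i,\\
\dot o_i^+&=-v_i-\mu(o_i^+-o_i^-)+g\max_{j\in\mathcal N_i(t)}[\gamma_j-\gamma_i+o_j^+-o_i^+]_+,\\
\dot o_i^-&=-v_i+\mu(o_i^+-o_i^-)-g\max_{j\in\mathcal N_i(t)}[\gamma_i-\gamma_j+o_i^--o_j^-]_+,
\end{aligned}
\end{equation}
with $v_i(0)=o_i^\pm(0)=0$. The right-hand side is globally Lipschitz in the state, so \eqref{law2} is a relative law.

\begin{theorem}\label{leaky}
Let Assumptions~\ref{A1} and \ref{A3} hold, and let $b,\mu,g>0$ be arbitrary. For any $h\in(T-\delta,T]$ put
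\[
\vartheta\trieq\tfrac12(1-e^{-g\zeta})^{n-1}\mu Pe^{-2\mu P},\qquad
\lambda\trieq\min\Bigl\{\frac{\vartheta}{2P},\frac b4\Bigr\},\qquad
G\trieq\frac{4P(1+1/\vartheta)}{b}+\frac8{b^2}.
\]
There is an absolute constant $C$ such that \eqref{plant} and \eqref{law2} ensure, for all $t\ge0$,
\begin{align*}
\diam\gamma(t)&\le CX_0e^{-\lambda t}+GW,\\
\|\xi_2(t)\|_\infty&\le Cb\bigl(X_0e^{-\lambda t}+GW\bigr)+\frac1b\sup_{s\ge0}|\ddot\gamma_d(s)| .
\end{align*}
If $\mu=1/(2P)$ and $g\ge\ln(4n)/\zeta$, then
\[
\lambda\ge\min\Bigl\{\frac1{30(n-1)h},\frac b4\Bigr\},\qquad G\le\frac{64(n-1)h}{b}+\frac8{b^2}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the intervals.} We have $v_i=\dot y_i$. Put $M_i=z_i+y_i+o_i^+$ and $m_i=z_i+y_i+o_i^-$. Almost everywhere,
\begin{align*}
\dot M_i&=\dot z_i-\mu(M_i-m_i)+g\max_{j\in\mathcal N_i}[M_j-M_i]_+,\\
\dot m_i&=\dot z_i+\mu(M_i-m_i)-g\max_{j\in\mathcal N_i}[m_i-m_j]_+ .
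\end{align*}
Since $\frac{d}{dt}(M_i-m_i)\ge-2\mu(M_i-m_i)$, we have $M_i\ge m_i$. Let $M=\max_iM_i$, $m=\min_im_i$, and $\Omega=M-m$. The neighbor term vanishes at an extremal index, so
\begin{equation}\label{hull}
\dot M\le V,\qquad\dot m\ge-V\qquad\text{almost everywhere.}
\end{equation}

\emph{Step 2: contraction.} Fix $t_0\ge0$. For $t\ge t_0$ let $I(t)=\int_{t_0}^tV$ and
\[
U_i^+=e^{\mu(t-t_0)}\bigl(M_i-m(t_0)+I\bigr),\qquad U_i^-=e^{\mu(t-t_0)}\bigl(M(t_0)-m_i+I\bigr).
\]
At $t_0$ these are nonnegative, and $U_i^++U_i^-\ge\Omega(t_0)$. Differentiation gives
\[
\dot U_i^+=e^{\mu(t-t_0)}\bigl(\mu(m_i-m(t_0)+I)+\dot z_i+V\bigr)+g\max_{j\in\mathcal N_i}[U_j^+-U_i^+]_+ .
\]
The first term is nonnegative by \eqref{drift} and \eqref{hull}. The same computation applies to $U_i^-$, so
\[
\dot U_i^\pm\ge g\max_{j\in\mathcal N_i}[U_j^\pm-U_i^\pm]_+\ge0 .
\]
Suppose that $U_j^\pm\ge\alpha\ge0$ at the start of an interval in which $(i,j)$ is a $\zeta$-edge. Then $\dot U_i^\pm\ge g\mathcal A_{ij}(\alpha-U_i^\pm)$ on that interval. At its end, $U_i^\pm\ge\varrho\alpha$, where $\varrho=1-e^{-g\zeta}$. By Remark~\ref{hop}, Lemma~\ref{flood} applies to the sets
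\[
H_q^\pm=\{i:U_i^\pm(t_0+qh)\ge\varrho^q\Omega(t_0)/2\}.
\]
By symmetry we may assume that $U_i^+(t)\ge\varrho^{n-1}\Omega(t_0)/2$ for all $i$ and all $t\ge t_0+P$.

The function $f=e^{\mu(t-t_0)}(m-m(t_0)+I)$ is nonnegative. At almost every $t$ it satisfies $\dot f\ge\mu U_i^+$, where $i$ attains the minimum $m$. Integrating over $[t_0+P,t_0+2P]$ gives
\[
m(t_0+2P)\ge m(t_0)+\vartheta\Omega(t_0)-I(t_0+2P).
\]
Together with \eqref{hull}, this yields
\begin{equation}\label{contract}
\Omega(t_0+2P)\le(1-\vartheta)\Omega(t_0)+2\int_{t_0}^{t_0+2P}V .
\end{equation}

Iterate \eqref{contract} from time $0$, and use \eqref{hull} on the last incomplete interval before $t$. The constant part $W/b$ of $V$ contributes at most $4P(1+1/\vartheta)W/b$. Since $1-\vartheta\le e^{-2\lambda P}$ and $4\lambda P\le2\vartheta<1$, a term that arises at time $s$ receives a weight of at most $e^{1-\lambda(t-s)}$. As $\lambda\le b/4$, the initial value and the decaying part of $V$ contribute at most $CX_0e^{-\lambda t}$. Thus
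\begin{equation}\label{Omega}
\Omega(t)\le CX_0e^{-\lambda t}+4P(1+1/\vartheta)W/b .
\end{equation}

\emph{Step 3: tracking.} Let $\psi_i=(M_i+m_i)/2-z_i$. It vanishes at time $0$, and we extend it by zero to negative times. Since $u_i=\frac14b^2(\psi_i-y_i)$, the kernel $\varphi(r)=\frac14b^2re^{-br/2}$ gives
\[
y_i(t)=\int_0^\infty\varphi(r)\psi_i(t-r)\,dr,\qquad
\dot y_i(t)=\int_0^\infty\varphi'(r)\bigl(\psi_i(t-r)-\psi_i(t)\bigr)dr .
\]
Let $s=[t-r]_+$. By \eqref{drift} and \eqref{hull}, both $\diam(\psi(s)+z(t))$ and $|\psi_i(s)-\psi_i(t)|$ are at most $\Omega(s)+2\int_s^tV$. By \eqref{Omega}, after enlarging $C$, this is at most
\[
CX_0e^{-\lambda t}e^{br/4}+\bigl(4P(1+1/\vartheta)+2r\bigr)W/b .
\]
The kernel is nonnegative, with $\int\varphi=1$, $\int r\varphi=4/b$, and $\int e^{br/4}\varphi=4$. This gives the bound on $\diam\gamma=\diam(y+z)$. The numbers $b^{-1}\int e^{br/4}|\varphi'|$ and $\int r|\varphi'|$ are absolute constants. With \eqref{drift}, this gives the bound on $\xi_2$.

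Finally, the stated tuning gives $\varrho^{n-1}\ge3/4$, and hence $\vartheta\ge3/(16e)>1/15$.
\end{proof}

\begin{remark}
Stability of \eqref{law2} requires no knowledge of $n$, $T$, or $\delta$. Only the tuning does. For fixed $b$ and $\delta<T$, large $n$, and $h$ close to $T-\delta$, the tuned law is within a factor $21$ of $\lambda_n^*$ and within a factor $17$ of $G_n^*$.
\end{remark}

\section{NUMERICAL COMPARISON}\label{V}
In this section we evaluate the proved bounds; no simulation is involved. The rate in \cite[Theorem~1]{Kang} is at most
\[
\frac{(1-x)^2}{6n^2T}\ln\frac1{1-x},\qquad x=\Bigl(\min\Bigl\{1,\frac ab\delta\Bigr\}e^{-(n-1)aT/b}\Bigr)^n .
\]
The inequalities $\ln\frac1{1-x}\le\frac x{1-x}$ and $\frac abe^{-(n-1)aT/b}\le\frac1{e(n-1)T}$ give \eqref{oldrate} for all $a,b>0$.

Table~\ref{tab} uses the values $T=0.09$\,s, $\delta=0.03$\,s, and $b=4.82$ from the five-vehicle example of \cite{Kang}, with $h=0.075$\,s. The conditions $b\ge2\lambda$ and $P_*\ge T$ hold in both rows. The entries concern guarantees over all networks that satisfy Assumption~\ref{A3}. On a particular network, any of the laws, including the linear one, may converge faster.

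\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$n$ & Guarantee of \cite{Kang} & Theorem~\ref{leaky} (tuned) & Theorem~\ref{main} & Upper limit (Theorem~\ref{converse})\\
\midrule
$5$ & $<2.1\times10^{-9}$ & $0.11$ & $2.31$ & $5.78$\\
$20$ & $<10^{-46}$ & $0.023$ & $0.48$ & $0.68$\\
\bottomrule
\end{tabular}
\caption{Convergence rates in $\mathrm s^{-1}$.}\label{tab}
\end{table}

\section{CONCLUSION}\label{VI}
For deterministic relative laws over digraphs connected in an integral sense, with $b$ and $\delta<T$ fixed, we determined the optimal convergence rate and the optimal disturbance gain up to a factor $1+O(1/n)$. With a common time base and known $n$, $T$, and $\delta$, both can be approached by one law that transmits only the coordination states. With two transmitted numbers, a tuned time-invariant law comes within constant factors. We have not determined the exact values for fixed $n$, or whether the sharp constants can be reached without a common time base. Communication delays and bounds on $\dot\gamma_i$ and $\ddot\gamma_i$ are also left for future work.

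\end{document}
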